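# Sharp Step-Size Windows for the Modified Gradient-Projection Algorithm with an Interior Anchor and a Uniformly Continuous Objective in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We determine how far the Lipschitz-gradient hypothesis can be weakened in the modified gradient-projection algorithm of Enyi and Soh. Let the convex objective have a concave modulus of continuity $\omega$ on a bounded closed convex set whose interior contains the anchor and the initial point. Prescribe nonsummable anchor weights $\alpha_n\to0$, relaxations $\beta_n\le\min\{b,1-\alpha_n\}$ with $b<1$, and steps $\lambda_n$. Assume that $\lambda_n$ and $\varepsilon_n=\alpha_n/\beta_n$ satisfy a regularity condition, which holds for power laws. Then the iterates converge strongly to the nearest minimizer for all such problems in Hilbert spaces if and only if $\varepsilon_n\ll\lambda_n\ll\varepsilon_n/\sqrt{\omega(\varepsilon_n)}$. The objective values always converge to the minimum if and only if $\varepsilon_n\ll\lambda_n\ll\varepsilon_n/\omega(\varepsilon_n)$. The examples proving the upper limits lie in $\ell^2$ and are infinitely differentiable in the interior of the constraint set.**

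***Index Terms*— Constrained convex minimization, Counterexample, Gradient-projection algorithm, Modulus of continuity, Strong convergence.**

## I. INTRODUCTION

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $\mathbb B(x,r)$ denotes a closed ball.

*Definition 1.1* The *metric projection* $P_Cx$ is the point of $C$ nearest to $x$. The map $P_C$ is nonexpansive, and a point $y\in C$ equals $P_Cx$ exactly when

$$\langle x-y,q-y\rangle\le0\qquad\forall q\in C.\tag{1}$$

*Definition 1.2* A *subgradient* of a convex function $f:C\to\mathbb R$ at $x\in C$ is a vector $g$ with $f(q)\ge f(x)+\langle g,q-x\rangle$ for all $q\in C$. We write $g\in\partial f(x)$. If $f$ is continuous, subgradients exist at all interior points.

*Definition 1.3* A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. We say that $f$ *has modulus* $\omega$ if $|f(x)-f(y)|\le K\omega(\|x-y\|)$ on $C$ for some constant $K$.

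For positive $\kappa,r,\varepsilon$, every modulus satisfies

$$\omega(\kappa r)\le\max\{1,\kappa\}\,\omega(r),\qquad \omega(\varepsilon)\min\{1,r/\varepsilon\}\le\omega(r).\tag{2}$$

In particular, $\omega(r)/r$ is bounded away from zero on bounded intervals. Every uniformly continuous function on a bounded convex set has a modulus.

Consider the problem

$$\text{minimize }\{f(x):x\in C\},\tag{3}$$

with solution set $S\ne\emptyset$. The gradient-projection method need not converge in norm, even if $\nabla f$ is $L$-Lipschitz. Xu [16] and Shehu et al. [13] gave strongly convergent modifications. Enyi and Soh [7] then introduced the following scheme with an anchor $u\in C$:

$$\begin{cases}y_n=P_C(x_n-\lambda_ng_n),\\ x_{n+1}=(1-\alpha_n-\beta_n)x_n+\beta_ny_n+\alpha_nu,\end{cases}\tag{4}$$

where $g_n=\nabla f(x_n)$. Their theorem gives $x_n\to P_Su$ when $\nabla f$ is $L$-Lipschitz, $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $\beta_n$ and $\lambda_n$ stay in compact subsets of $(0,1)$ and $(0,2/L)$. For unconstrained problems with Lipschitz gradient, Colao and Foglia [5] allow vanishing steps with $\alpha_n/\lambda_n\to0$.

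In (4) the anchor is added *after* the projection. An interior anchor therefore keeps $x_n$ at a distance at least of order $\varepsilon_n=\alpha_n/\beta_n$ from the boundary as $\varepsilon_n\to0$. So (4), with $g_n\in\partial f(x_n)$, makes sense for objectives such as $x\log x$ and $-\sqrt x$, whose gradients blow up at the boundary. We ask for which parameters it still converges.

Strong convergence without smoothness goes back to Bakushinskii and Polyak [3] and Bruck [4]; see also Maingé [10]. For prescribed steps, the classical argument absorbs the term $\lambda_n^2\|g_n\|^2$ into the regularization. Alacaoglu et al. [1] use anchoring to handle subgradients that grow at infinity. Applied to (4), the classical argument requires $\varepsilon_n=o(\lambda_n)$ and $\lambda_n^2\|g_n\|^2=o(\varepsilon_n)$. For a $\nu$-Hölder objective the available bound is $\|g_n\|=O(\varepsilon_n^{\nu-1})$, and the two requirements are then incompatible when $\nu\le1/2$.

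Other approaches change the method. Shor [14], Alber et al. [2] and Grimmer [9] normalize the subgradient, and Sato [12] treats boundary blow-up with a step-size search. Zhu et al. [17] show that the projected subgradient method can break down at the boundary, and propose a variant that needs no boundary subgradients.

We keep (4) unchanged and find its exact range of convergence for every modulus. We assume that $C$ is bounded, that $u$ and $x_1$ are interior points, and that the parameters satisfy (A1)–(A3) below. For example, take $\nu$-Hölder objectives, $\alpha_n=1/(n+1)$, $\beta_n=1/2$ and $\lambda_n=n^{-l}$.

- If $1-\nu/2<l<1$, the iterates always converge strongly to $P_Su$.
- If $1-\nu<l\le1-\nu/2$, they always form a minimizing sequence, but may have no weak limit.
- For every other $l$, they need not form a minimizing sequence.

For Lipschitz objectives, our examples show that the classical condition $\lambda_n^2=o(\varepsilon_n)$ is necessary. To our knowledge both characterizations are new. The upper limits are proved sharp in $\ell^2$ and for prescribed steps. We make no such claim in a fixed finite dimension or for normalized steps.

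Several ingredients are known. Using a ball in a sublevel set to control a subgradient step is classical [14]. Shrinking comparison points toward an interior point appears in [8]. Our construction spends a new orthogonal direction at each step, as in [11], and smooths by random perturbation, as in [6].

## II. PRELIMINARIES

Let $\alpha_n,\beta_n,\lambda_n>0$ for $n\ge1$, and put

$$\varepsilon_n=\frac{\alpha_n}{\beta_n},\qquad T_n=\sum_{j<n}\alpha_j,\qquad G_n=\frac{\omega(\varepsilon_n)}{\varepsilon_n}.$$

The following assumptions are in force for the rest of the paper.

*(A1)* $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

*(A2)* $\alpha_n+\beta_n\le1$, and $\beta_n\le b$ for some $b<1$.

*(A3)* For each $D>0$, the ratios $\varepsilon_m/\varepsilon_n$ and $\lambda_m/\lambda_n$ are bounded over all pairs with $|T_m-T_n|\le D$.

We use the following notation.

- $X\lesssim Y$ means $X\le KY$ with $K$ independent of the indices. We write $X\asymp Y$ if also $Y\lesssim X$, and $X\ll Y$ if $X/Y\to0$.
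- For $k\ge0$, the *block* $I_k=\{n:k\le T_n<k+1\}$ is finite and nonempty. Its first index is $m_k$. By (A1), $\sum_{n\in I_k}\alpha_n\to1$.
- An *$\omega$-problem* consists of a Hilbert space $H$, a bounded closed convex set $C\subset H$, points $u,x_1\in\operatorname{int}C$, and a convex $f:C\to\mathbb R$ with modulus $\omega$. Weak compactness gives $S\neq\emptyset$.

If $\alpha_n\asymp n^{-a}$ with $0<a\le1$, then $|T_m-T_n|\le D$ implies $m\asymp n$. In that case (A3) holds whenever $\beta_n$ and $\lambda_n$ are comparable to powers of $n$, with or without logarithmic factors. Monotonicity is not required, and $\beta_n$ may tend to zero.

*Lemma 2.1 Let $z_1=1$ and $z_{n+1}=(1-\alpha_n-\beta_n)z_n+\alpha_n$. Then $0<z_n\le1$ and $z_n\asymp\min\{1,\varepsilon_n\}$.*

*Moreover, suppose that $C$ contains $\mathbb B(u,r)$, $\mathbb B(x_1,r)$ and points $y_n$, and that $x_n$ obeys the second line of (4). Then $\mathbb B(x_n,rz_n)\subset C$ for all $n$.*

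*Proof.* Put $\rho_n=\alpha_n+\beta_n$ and $\hat\varepsilon_n=\alpha_n/\rho_n\asymp\min\{1,\varepsilon_n\}$. Then $z_{n+1}=(1-\rho_n)z_n+\rho_n\hat\varepsilon_n$, so $0<z_n\le1$. For large $k$, $n\in I_k$ and $m=m_{k-1}$, we have

$$z_n=\Pi z_m+(1-\Pi)\bar\varepsilon,\qquad\Pi=\prod_{j=m}^{n-1}(1-\rho_j),$$

where $\bar\varepsilon$ is a convex combination of $\hat\varepsilon_m,\dots,\hat\varepsilon_{n-1}$. By (A3), $\bar\varepsilon\asymp\hat\varepsilon_n$, and for some fixed $\mu>0$,

$$\Pi\le\exp\Big(-\sum_{j=m}^{n-1}\alpha_j/\hat\varepsilon_j\Big)\le e^{-\mu/\hat\varepsilon_n}\le\min\{e^{-\mu},\hat\varepsilon_n/\mu\}.$$

Hence $z_n\asymp\hat\varepsilon_n$. The inclusion follows by induction from the convexity of $C$. ∎

The next lemma is a version of Xu's lemma [15] with a moving center.

*Lemma 2.2 Let $\{x_n\}$ be bounded, $p_k\to p$ and $\limsup\tau_n\le0$. Suppose that for all large $k$ and all $n\in I_k$,*

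$$\|x_{n+1}-p_k\|^2\le(1-\alpha_n)\|x_n-p_k\|^2+\alpha_n\tau_n.$$

*Then $x_n\to p$.*

*Proof.* Iterate the inequality within a block, and then replace $p_k$ by $p$. Uniformly for $m_k\le n\le m_{k+1}$, this gives

$$\|x_n-p\|^2\le e^{-(T_n-T_{m_k})}\|x_{m_k}-p\|^2+o(1).$$

Taking $n=m_{k+1}$ shows that $\limsup_k\|x_{m_k}-p\|^2$ is at most $e^{-1}$ times itself, and so is zero. The same estimate now gives $x_n\to p$. ∎

## III. MAIN RESULTS

The results involve three conditions:

$$\text{(W0)}\ \ \frac{\varepsilon_n}{\lambda_n}\to0,\qquad \text{(W1)}\ \ \frac{\lambda_n\sqrt{\omega(\varepsilon_n)}}{\varepsilon_n}\to0,\qquad \text{(W2)}\ \ \frac{\lambda_n\,\omega(\varepsilon_n)}{\varepsilon_n}\to0.$$

Multiplying the limits shows that (W0), together with either (W1) or (W2), forces $\varepsilon_n\to0$. Hence (W0) and (W1) imply (W2).

We first prove convergence under a hypothesis that also covers some sets with empty interior.

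*Theorem 3.1 Assume (A1)–(A3) and (W0). Let $C$ be bounded, $u,x_1\in C$, and $f:C\to\mathbb R$ convex and uniformly continuous. Let $\{x_n\}$ satisfy (4) with $g_n\in\partial f(x_n)$. Suppose that for some $K$,*

$$\|g_n\|^2\le KG_nh_n,\qquad\text{where }h_n=\sup_{q\in C}\langle g_n,q-u\rangle.\tag{5}$$

*(i) If (W1) holds, then $x_n\to P_Su$ strongly.*

*(ii) If (W2) holds, then $f(x_n)\to\min_Cf$.*

*Proof.* The function $f$ is bounded and weakly lower semicontinuous. Normalize $\min_Cf=0$, and put $M=\sup_Cf$, $R=\operatorname{diam}C$ and $p=P_Su$. In both cases $\lambda_nG_n\to0$. Since $h_n\le R\|g_n\|$, (5) gives $\|g_n\|\le KRG_n$. Therefore

$$\|x_{n+1}-x_n\|\le\lambda_n\|g_n\|+\alpha_nR\to0.\tag{6}$$

For $q\in C$ and $0<\delta\le1$, write $q^\delta=(1-\delta)q+\delta u$. For each $q'\in C$, the point $q^\delta+\delta(q'-u)=(1-\delta)q+\delta q'$ lies in $C$ and has value at most $f(q)+M\delta$. Apply the subgradient inequality at these points and take the supremum over $q'$:

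$$\langle g_n,x_n-q^\delta\rangle\ge f(x_n)-f(q)-M\delta+\delta h_n.$$

Suppose that $K\lambda_nG_n\le2\delta$. Then $\lambda_n^2\|g_n\|^2\le2\lambda_n\delta h_n$ by (5). Expanding $\|x_n-\lambda_ng_n-q^\delta\|^2$ and using nonexpansiveness of $P_C$, we obtain

$$\|y_n-q^\delta\|^2\le\|x_n-q^\delta\|^2-2\lambda_n\big(f(x_n)-f(q)-M\delta\big).$$

Now $x_{n+1}=(1-\alpha_n)\tilde x_n+\alpha_nu$, where $\tilde x_n=x_n+\frac{\beta_n}{1-\alpha_n}(y_n-x_n)$ lies between $x_n$ and $y_n$. Convexity of the squared norm and the inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ yield

$$\begin{aligned}\|x_{n+1}-q^\delta\|^2\le{}&(1-\alpha_n)\|x_n-q^\delta\|^2\\&+2\alpha_n\Big[\langle u-q^\delta,x_{n+1}-q^\delta\rangle-\frac{\lambda_n}{\varepsilon_n}\big(f(x_n)-f(q)-M\delta\big)\Big].\end{aligned}\tag{7}$$

*Part (i).* On $I_k$ take $q=p$ and $\delta=\delta_k=\sqrt{\omega(\varepsilon_{m_k})}$, which tends to zero. By (2), (A3) and (W1), uniformly for $n\in I_k$,

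$$\lambda_nG_n/\delta_k\to0,\qquad\lambda_n\delta_k/\varepsilon_n\to0.$$

Thus (7) applies for large $k$, and its bracket equals $\tau_n+o(1)$, where

$$\tau_n=\langle u-p,x_{n+1}-p\rangle-\frac{\lambda_n}{\varepsilon_n}f(x_n).$$

Suppose that $\tau_n\ge\eta>0$ along a subsequence. Along it, $f(x_n)\le R^2\varepsilon_n/\lambda_n\to0$, so a further subsequence converges weakly to some $x^*\in S$. By (6), $\eta\le\langle u-p,x^*-p\rangle\le0$, a contradiction. Hence $\limsup\tau_n\le0$. Lemma 2.2 with $p_k=p^{\delta_k}$ gives $x_n\to p$.

*Part (ii).* Fix $\eta>0$ and $\delta\in(0,1)$. Put $E=\{q\in C:f(q)\le\eta\}$ and $d_n=\operatorname{dist}(x_n,(1-\delta)E+\delta u)$. Then $|d_n-\operatorname{dist}(x_n,E)|\le R\delta$. Each large $n$ falls under one of two cases.

*Case 1:* $f(x_n)\ge\eta+(M+1)\delta$. Choose $q\in E$ with $\|x_n-q^\delta\|=d_n$. By (7) and (W0),

$$d_{n+1}^2\le d_n^2+2\alpha_n(R^2-\delta\lambda_n/\varepsilon_n)\le d_n^2-\alpha_n.$$

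*Case 2:* $f(x_n)<\eta+(M+1)\delta$. Convexity on the segment from $x_n$ to $p$ gives $\operatorname{dist}(x_n,E)\le R(M+1)\delta/\eta$. By (6),

$$d_{n+1}\le R(M+1)\delta/\eta+R\delta+o(1).$$

Case 2 occurs infinitely often because $\sum\alpha_n=\infty$, and $d_n$ decreases in Case 1. Hence $\limsup d_n\le R(M+1)\delta/\eta+R\delta$. Letting $\delta\to0$ shows that $\operatorname{dist}(x_n,E)\to0$. Uniform continuity gives $\limsup f(x_n)\le\eta$, and $\eta$ was arbitrary. ∎

*Theorem 3.2 Assume (A1)–(A3), (W0) and $\varepsilon_n\to0$, and let $\omega$ be a modulus.*

*(i) If (W1) fails, there is an $\omega$-problem in $\ell^2$ for which the sequence (4) has no weak limit.*

*(ii) If (W2) fails, there is an $\omega$-problem in $\ell^2$ for which $\limsup f(x_n)>\min_Cf$.*

*In both examples $f$ is $C^\infty$ on $\operatorname{int}C$, so that $g_n=\nabla f(x_n)$.*

*Proof.* We prescribe a trajectory, and then build a set and a function that produce it.

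*Step 1: Constants.* Choose an infinite set $\mathcal K$ of block indices and numbers $s_k$, $k\in\mathcal K$, as follows. Both choices are possible by (2) and (A3).

- In (i), require $\lambda_n\sqrt{\omega(\varepsilon_n)}\gtrsim\varepsilon_n$ on the selected blocks, and put $s_k=\sqrt{\omega(\varepsilon_{m_k})}$.
- In (ii), require $\lambda_nG_n\gtrsim1$ on the selected blocks, and put $s_k=1$.

Thin out $\mathcal K$ so that $s_k\le1$ and the gaps between its consecutive elements tend to infinity. Since $\omega(\varepsilon_n)\gtrsim\varepsilon_n$, in both cases

$$s_k\lesssim\lambda_nG_n,\qquad\varepsilon_n/s_k\to0\qquad(n\in I_k,\ k\in\mathcal K).\tag{8}$$

Let $\Lambda\ge1$ bound $\varepsilon_m/\varepsilon_n$ for $|T_m-T_n|\le4$, and put

$$A=\frac{24}{1-b},\qquad U=2A+1,\qquad\bar a_n=\sqrt{\varepsilon_n\min\{1,\lambda_n\}}.$$

Then $z_n\asymp\varepsilon_n\ll\bar a_n\ll\lambda_n$. Choose $n_0$ with $T_{n_0}\ge2$ such that for all $n\ge n_0$,

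$$\lambda_n\ge z_n+4\bar a_n,\tag{9}$$

and such that the inequalities

$$a\ge z_n+2\varepsilon_n,\qquad(1-b)a\ge192\Lambda\varepsilon_n\tag{10}$$

hold for $a=\bar a_n$, and also for $a=s_k$ if $n\in I_k$ with $k\in\mathcal K$. Finally, choose $a_0$ so that (10) holds with $a=a_0$ for all $n<n_0$. Step 3 will impose one more lower bound on $a_0$.

*Step 2: The trajectory.* Name the orthonormal coordinates of $H=\ell^2$ as

$$t,\quad v,\quad z,\quad c_j\ (j\ge0),\quad w_i\ (i\ge1),$$

with unit vectors $e_t,e_v$, and so on. The coordinate $v$ will alternately jump and fall, and each jump will push $t$ forward. The coordinates $z$, $c_j$ and $w_i$ will let us prescribe a steep gradient at one iterate without affecting the others.

Put $u=Ue_v+e_z$ and $x_1=u+e_{c_0}$. Given $x_n$, we specify $y_n$ and define $x_{n+1}$ by the second line of (4).

Call $n$ *initial* if $n<n_0$. Call $n\ge n_0$ a *jump* if $n\in I_k$ with $k\in\mathcal K$, $v(x_n)\le s_k$ and $t(x_n)\le1$. Call all other indices *ordinary*. The table defines numbers $a_n,\sigma_n$ and two coordinates of $y_n$.

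| Type of $n$ | $a_n$ | $\sigma_n$ | $v(y_n)$ | $t(y_n)$ |
|---|---|---|---|---|
| initial | $a_0$ | $2a_0$ | $(v(x_n)-\lambda_n)_+$ | $t(x_n)$ |
| ordinary | $\bar a_n$ | $2\bar a_n$ | $(v(x_n)-\lambda_n)_+$ | $t(x_n)$ |
| jump | $s_k$ | $A(\lambda_n+s_k)$ | $2s_k$ | $t(x_n)+s_k^2$ |

In every case $\sigma_n\ge2a_n$, and (10) holds with $a=a_n$. By induction, all $x_n$ and $y_n$ satisfy $0\le t\le2$ and $0\le v\le U$.

Let $\chi_j(T)=(1-\operatorname{dist}(T,[j,j+1]))_+$. The other coordinates of $y_n$ are

$$z(y_n)=0,\qquad w_n(y_n)=a_n,\qquad w_i(y_n)=w_i(x_n)\quad(i\ne n),$$

$$c_j(y_n)=\frac{\big(\chi_j(T_{n+1})-\chi_j(T_n)\big)z_{n+1}+\alpha_n\chi_j(T_n)}{\beta_n}.$$

Induction gives

$$z(x_n)=z_n,\qquad c_j(x_n)=\chi_j(T_n)z_n,\tag{11}$$

$$w_i(x_n)=0\quad(n\le i),\qquad w_i(x_n)=\beta_ia_i\prod_{i<j<n}(1-\alpha_j)\in(0,ba_i]\quad(n>i).\tag{12}$$

Since $\chi_j$ is 1-Lipschitz, $|c_j(y_n)|\le2\varepsilon_n$. Both $c_j(x_n)$ and $c_j(y_n)$ vanish unless $|T_n-j|<2$. Consequently,

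$$|c_j(y_m)|\le2\Lambda\varepsilon_n\quad\text{for every }m,\text{ whenever }|T_n-j|<2.\tag{13}$$

To check boundedness, let $W_n=\sum_iw_i(x_n)^2$. Then

$$W_{n+1}=(1-\alpha_n)^2W_n+\beta_n^2a_n^2,$$

$$t(x_{n+1})=(1-\alpha_n)t(x_n)+\beta_na_n^2\,\mathbf 1_{\{n\text{ is a jump}\}}.\tag{14}$$

At ordinary indices, $\beta_n^2a_n^2\le\alpha_n$. Hence for $n\ge n_0$,

$$W_{n+1}-t(x_{n+1})\le(1-\alpha_n)\big(W_n-t(x_n)\big)+\alpha_n.$$

So $\{W_n\}$ is bounded. As $\{a_n\}$ is bounded, so is $\{y_n\}$.

*Step 3: The constraint set.* Define the bounded set

$$C=\overline{\operatorname{conv}}\Big(\{0\}\cup\{y_m:m\ge1\}\cup\mathbb B(u,\tfrac18)\cup\mathbb B(x_1,\tfrac18)\Big).$$

On $C$ we have $v\ge0$ and $z\ge0$. By Lemma 2.1, every $x_n$ is an interior point. For $n\in I_k$ put

$$\ell_n=(1+\pi_n)c_k-z-w_n,\qquad\Gamma_n=\frac{\sigma_n}{\lambda_n},\qquad g_n=e_v+e_z+\Gamma_n\nabla\ell_n.$$

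The numbers $\pi_n\in(0,1]$ will be chosen in Step 4. We claim that for any choice of them,

$$y_n=P_C(x_n-\lambda_ng_n).\tag{15}$$

Let $N_n=x_n-\lambda_ng_n-y_n$. Its coordinates are as follows.

- $w_n(N_n)=\sigma_n-a_n\in[\sigma_n/2,\sigma_n]$, and the other $w$-coordinates vanish.
- $z(N_n)=z_n-\lambda_n+\sigma_n$.
- $c_j(N_n)=0$ except for the at most four indices with $|T_n-j|<2$. For these, $|c_j(N_n)|\le z_n+2\varepsilon_n+2\sigma_n\le3\sigma_n$.
- If $n$ is not a jump, then $t(N_n)=0$, $v(N_n)\le0$ and $v(N_n)v(y_n)=0$.
- If $n$ is a jump, then $t(N_n)=-a_n^2\ge-a_n\sigma_n/A$ and $-2\sigma_n/A\le v(N_n)\le-\sigma_n/A$.

By (1), it suffices to prove $\langle N_n,q-y_n\rangle\le0$ for the points $q$ that generate $C$. The case $q=y_n$ is trivial.

First let $q=0$ or $q=y_m$ with $m\ne n$. The $z$-coordinate contributes zero. By (12), the $w$-coordinates contribute at most $-\frac12(1-b)\sigma_na_n$. By (13), the $c$-coordinates contribute at most $4\cdot3\sigma_n\cdot4\Lambda\varepsilon_n$. Since $v(q),t(q)\ge0$, the remaining two coordinates contribute at most

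$$|v(N_n)|\,v(y_n)+|t(N_n)|\,t(y_n)\le\frac{6\sigma_na_n}{A}=\tfrac14(1-b)\sigma_na_n.$$

Therefore, by (10),

$$\langle N_n,q-y_n\rangle\le\sigma_n\big(48\Lambda\varepsilon_n-\tfrac14(1-b)a_n\big)\le0.\tag{16}$$

Next let $q$ belong to one of the two balls, and let $n\ge n_0$. By (16) for the point $0$, it suffices to show that $\langle N_n,q\rangle\le0$. The component of $N_n$ in the coordinates $t,c_j,w_i$ has norm at most $7\sigma_n$. It is orthogonal to $u$ and $x_1$, because $T_n\ge2$ gives $c_0(N_n)=0$. So it contributes at most $\frac78\sigma_n$.

If $n$ is ordinary, (9) gives $z(N_n)\le-\sigma_n$. Since $z(q)\ge\frac78$ and $v(N_n)v(q)\le0$, we get $\langle N_n,q\rangle\le0$. If $n$ is a jump, (9) gives $z(N_n)\le\sigma_n$, and

$$\langle N_n,q\rangle\le\sigma_n\Big(\frac78+\frac98-\frac{U-1/8}{A}\Big)\le0.$$

Finally, let $q$ belong to one of the balls, and let $n<n_0$. The $w_n$-coordinate contributes at most $a_0(\frac18-a_0)$. The coordinates $t,v,z,c_j$ of the trajectory do not depend on $a_0$. They therefore contribute $O(a_0)$ as $a_0\to\infty$, uniformly in $q$ and $\pi_n$. There are finitely many such $n$, so a large $a_0$ makes all these sums negative. Fix such an $a_0$. This proves (15).

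*Step 4: The objective.* Put $\varphi_n=\Gamma_n\ell_n$. By (8), (9) and $G_n\gtrsim1$, we have $\Gamma_n\lesssim G_n$. Also $\|\nabla\ell_n\|\le\sqrt6$.

By (12) and (13), $\ell_n(y_m)\le4\Lambda\varepsilon_n$ for all $m$. For $n\notin I_0$, we have $\ell_n\le-1+\sqrt6/8<0$ on both balls. As $I_0$ is finite, $\sup_C\ell_n\lesssim\varepsilon_n$.

Thus, for every $\tau\ge0$, the function $\psi=(\varphi_n-\tau)_+$ has Lipschitz constant $\lesssim\omega(\varepsilon_n)/\varepsilon_n$ and satisfies $0\le\psi\lesssim\omega(\varepsilon_n)$ on $C$. By (2), for $x,x'\in C$,

$$|\psi(x)-\psi(x')|\le K\omega(\varepsilon_n)\min\Big\{1,\frac{\|x-x'\|}{\varepsilon_n}\Big\}\le K\omega(\|x-x'\|),\tag{17}$$

with $K$ independent of $n$ and $\tau$.

For $n\in I_k$ set $\pi_n=\kappa_k/(n\Gamma_n)$, with $\kappa_k>0$ to be fixed. By (11),

$$\varphi_n(x_m)=\Gamma_n\big[(\chi_k(T_m)-1)z_m-w_n(x_m)\big]+\frac{\kappa_k}{n}\chi_k(T_m)z_m.$$

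By (12), the bracket is zero if $m\in I_k$ and $m\le n$, and is negative otherwise. For fixed $k$, the last term is nonzero for only finitely many pairs $(n,m)$. We can therefore choose $\kappa_k$ so small that $\pi_n\le1$ and that $\varphi_n(x_m)<0$ whenever the bracket is negative. Then, for $m\in I_k$,

$$\varphi_m(x_m)=\frac{\kappa_kz_m}{m},\qquad\sup_{n\ne m}\big(\varphi_n(x_m)\big)_+\le\frac{\kappa_kz_m}{m+1}.\tag{18}$$

Let $\zeta_m=\kappa_kz_m/(2m(m+1))$, which is half the gap in (18). Let $\xi_1,\xi_2,\dots$ be independent random variables with a common $C^\infty$ density supported in $[0,1]$. Define

$$f(x)=v(x)+z(x)+\mathbb E\,\sup_{n\ge1}\big(\varphi_n(x)-\zeta_n\xi_n\big)_+,\qquad x\in C.$$

This function is finite and convex, and by (17) it has modulus $\omega$. Moreover $f\ge v\ge0$ and $f(0)=0$, so $\min_Cf=0$.

If $x\in\operatorname{int}C$, then $\ell_n(x)\to-z(x)<0$. Hence all $\ell_n$ beyond some index $J$ are negative on a common neighborhood of $x$. There the expectation equals $F(\varphi_1,\dots,\varphi_J)$, where $F$ is the convolution of $\max\{0,r_1,\dots,r_J\}$ with a smooth compactly supported density on $\mathbb R^J$. So $f$ is $C^\infty$ on $\operatorname{int}C$.

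By (18), near $x_m$ the supremum equals $\varphi_m-\zeta_m\xi_m$ for all values of the random variables. Thus $\nabla f(x_m)=g_m$. Together with (15), this shows that our trajectory is the one generated by (4) for this $\omega$-problem.

*Step 5: Failure of convergence.* Write $t_n=t(x_n)$ and $v_n=v(x_n)$. There are no jumps between selected blocks, and the gaps tend to infinity. So (14) gives

$$t_{m_k}\to0\qquad(k\to\infty,\ k\in\mathcal K).\tag{19}$$

Also,

$$v_{n+1}-v_n=\beta_n\big(v(y_n)-v_n\big)+\alpha_n(U-v_n).\tag{20}$$

*Part (i).* Suppose that $\{x_n\}$ converges weakly. Then $t_n\to0$ by (19). For $k\in\mathcal K$, let $J_k$ be the sum of $\beta_ns_k^2$ over the jumps in $I_k$. By (14),

$$J_k=t_{m_{k+1}}-t_{m_k}+\sum_{n\in I_k}\alpha_nt_n\to0.$$

By Step 1, there is $\mu>0$ such that $s_k\min\{s_k,\lambda_n\}\ge\mu\varepsilon_n$ on the selected blocks. Let $k\in\mathcal K$ be large and $n\in I_k$. If $n$ is not a jump, then $v_n>s_k$, so $v_n-v(y_n)\ge\min\{s_k,\lambda_n\}$. By (20),

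$$s_k(v_{n+1}-v_n)\le-(\mu-Us_k)\alpha_n.$$

If $n$ is a jump, (20) and $\beta_ns_k^2\ge\mu\alpha_n$ give

$$s_k(v_{n+1}-v_n)\le3\beta_ns_k^2-(\mu-Us_k)\alpha_n.$$

Summing over $I_k$, we obtain

$$(\mu-Us_k)\sum_{n\in I_k}\alpha_n\le3J_k+Us_k.$$

Since $s_k\to0$ and $J_k\to0$, this forces $\mu\le0$, a contradiction.

*Part (ii).* Here $s_k=1$. At a jump, (14) and (20) give

$$v_{n+1}-v_n\ge\beta_n\ge t_{n+1}-t_n.$$

We have $\sum_{I_k}\beta_n=\sum_{I_k}\alpha_n/\varepsilon_n\to\infty$, while $v_n\le U$. So for large $k\in\mathcal K$, the block $I_k$ contains a first index $n$ that is not a jump. At this index $v_n>1$ or $t_n>1$. In the second case $v_n\ge t_n-t_{m_k}>1-t_{m_k}$. By (19), $\limsup f(x_n)\ge\limsup v_n\ge1$. ∎

The two theorems combine into the exact characterization.

*Theorem 3.3 Assume (A1)–(A3), and let $\omega$ be a modulus.*

*(i) The sequence (4) converges strongly to $P_Su$ for every $\omega$-problem and every choice of $g_n\in\partial f(x_n)$ if and only if*

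$$\varepsilon_n\ll\lambda_n\ll\frac{\varepsilon_n}{\sqrt{\omega(\varepsilon_n)}}.$$

*(ii) We have $f(x_n)\to\min_Cf$ for every $\omega$-problem and every choice of $g_n\in\partial f(x_n)$ if and only if*

$$\varepsilon_n\ll\lambda_n\ll\frac{\varepsilon_n}{\omega(\varepsilon_n)}.$$

*Proof.* For sufficiency, choose $r>0$ with $\mathbb B(u,r)\cup\mathbb B(x_1,r)\subset C$. By Lemma 2.1, $\mathbb B(x_n,rz_n)\subset C$, so the scheme is well defined. The subgradient inequality on this ball gives $rz_n\|g_n\|\lesssim\omega(rz_n)$. Either window forces $\varepsilon_n\to0$. Hence $z_n\asymp\varepsilon_n$ and $\|g_n\|\lesssim G_n$. Since $h_n\ge r\|g_n\|$, condition (5) holds, and Theorem 3.1 applies.

For necessity, first take $H=\mathbb R$, $C=[0,2]$, $u=x_1=1$ and $f(x)=\eta x$ with $\eta>0$. This is an $\omega$-problem, and either conclusion means that $x_n\to0$. Since $x_n\ge z_n$, Lemma 2.1 gives $\varepsilon_n\to0$.

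If (W0) fails, then by (A3) we can choose $\eta$ so that $\varepsilon_n\ge2\eta\lambda_n$ throughout infinitely many blocks. On these blocks,

$$x_{n+1}-x_n\ge\alpha_n(1-x_n)-\eta\beta_n\lambda_n\ge\alpha_n(\tfrac12-x_n).$$

Summing over each such block contradicts $x_n\to0$. So (W0) holds, and Theorem 3.2 gives the upper limits. ∎

*Corollary 3.4 Let $\omega(r)=r^\nu$ with $0<\nu\le1$. Suppose that (A2) holds, $\inf\beta_n>0$, $\alpha_n\asymp n^{-a}$ with $0<a\le1$, and $\lambda_n\asymp n^{-l}$. Then $x_n\to P_Su$ for all $\omega$-problems exactly when $(1-\nu/2)a<l<a$. The values converge to the minimum for all $\omega$-problems exactly when $(1-\nu)a<l<a$.*

*Proof.* Substitute $\varepsilon_n\asymp n^{-a}$ in Theorem 3.3. ∎

*Corollary 3.5 For each modulus $\omega$, some parameters satisfying (A1)–(A3) give $x_n\to P_Su$ for all $\omega$-problems. No parameters satisfying (A1)–(A3) give even $f(x_n)\to\min_Cf$ for all $\omega$-problems and all moduli at once.*

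*Proof.* For the first claim, take $\alpha_n=1/(n+1)$, $\beta_n=1/2$ and $\lambda_n=\varepsilon_n\,\omega(\varepsilon_n)^{-1/4}$.

For the second, such parameters would satisfy $\gamma_n:=\varepsilon_n/\lambda_n\to0$. Choose a subsequence with $\sum_i\gamma_{n_i}<\infty$, and put

$$\omega(r)=\sum_i\gamma_{n_i}\min\{1,r/\varepsilon_{n_i}\}.$$

This is a modulus with $\omega(\varepsilon_{n_i})\ge\gamma_{n_i}$, so (W2) fails. ∎

## IV. APPLICATION

We return to the two applications considered in [7].

### I. MINIMUM-NORM SOLUTION

*Theorem 4.1 Assume (A1)–(A3). The scheme*

$$x_{n+1}=(1-\alpha_n-\beta_n)x_n+\beta_nP_C(x_n-\lambda_ng_n),\qquad g_n\in\partial f(x_n),$$

*converges strongly to the minimum-norm solution of (3) for every $\omega$-problem with $u=0$ if and only if (W0) and (W1) hold.*

*Proof.* The minimum-norm solution is $P_S0$. Scheme (4) commutes with translations, so every $\omega$-problem is equivalent to one with $u=0$. Apply Theorem 3.3(i). ∎

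For example, take the modulus of the entropy, $\omega(r)\asymp r\log(1/r)$ near zero, with $\alpha_n=1/(n+1)$ and $\beta_n=1/2$. Among steps satisfying (A3), the exact window is $1/n\ll\lambda_n\ll1/\sqrt{n\log n}$.

### II. SPLIT FEASIBILITY PROBLEM

The split feasibility problem asks for $x\in C$ with $Bx\in Q$. We do not use the fixed regularization $\frac\gamma2\|x\|^2$ of [7, Theorem 4.2], because it can change the solution. Indeed, for $C=[0,2]$, $B=I$ and $Q=\{1\}$, the regularized minimizer is $1/(1+\gamma)\notin Q$.

The following application has a singular proximity function, and its constraint set has empty interior in general. Let $\Omega$ and $\Omega'$ be probability spaces. Let $B:L^2(\Omega)\to L^2(\Omega')$ be a bounded linear operator that preserves nonnegativity. Assume that $B1\ge\kappa$ for a constant $\kappa>0$ and that $B^*1\in L^\infty(\Omega)$. For $0\le d\in L^\infty(\Omega')$, put

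$$C=\{x:0\le x\le1\},\qquad Q=\{y:y\ge d\},\qquad f(x)=\int_{\Omega'}\big(\sqrt d-\sqrt{Bx}\big)_+^2.$$

*Theorem 4.2 Assume (A1)–(A3) and $\varepsilon_n\ll\lambda_n\ll\varepsilon_n^{3/4}$, and suppose that this split feasibility problem has a solution. Let $u=x_1=\frac12$, and run (4) with*

$$g_n=-B^*\Big(\sqrt{d/Bx_n}-1\Big)_+.$$

*Then $x_n$ converges in $L^2(\Omega)$ to the solution nearest to $u$.*

*Proof.* The function $f$ is convex, and its zeros in $C$ are exactly the solutions. It is uniformly continuous, because

$$|f(x)-f(x')|\le2\|d\|_\infty^{1/2}\|B(x-x')\|_2^{1/2}.$$

By induction $x_n\ge z_n/2$, so $Bx_n\ge\kappa z_n/2$. Thus $g_n$ is well defined. It is a subgradient, by the pointwise tangent inequality for the integrand. The step condition forces $\varepsilon_n\to0$. Since $B^*$ preserves nonnegativity and $B^*1$ is bounded, $\|g_n\|_\infty\lesssim z_n^{-1/2}\asymp\varepsilon_n^{-1/2}$.

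For this set $C$ we have $h_n=\frac12\|g_n\|_1$. Hence

$$\|g_n\|_2^2\le\|g_n\|_\infty\|g_n\|_1\lesssim\varepsilon_n^{-1/2}h_n.$$

This is (5) with $\omega(r)=\sqrt r$, and Theorem 3.1(i) completes the proof. ∎
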